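# Dimension and weak differentiability of regression M functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional is weakly differentiable at a sequence of distributions when its linearization by the influence function has a vanishing relative error. Along the empirical distributions, this is known to hold almost surely for the vector formed by the regression S, MM and scale functionals. We ask whether it holds for the MM coefficients themselves. For i.i.d. data, we prove that a set of $k$ coefficients is almost surely weakly differentiable if and only if $k\ge3$, and we find the order of the relative error. The same dichotomy holds for nonlinear components of general M functionals. For the slopes under arbitrary stationary ergodic errors, we obtain a necessary and sufficient integral test in every dimension above two. Dependence can move the critical dimension to any larger value, including infinity.

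## 1. Introduction

Let the observations $z_i=(x_i,y_i)$ follow the regression model
$$y_i=g(x_i,\beta_0)+u_i,\tag{1.1}$$
where $\beta_0\in B\subseteq R^q$ and the intercept, if there is one, is absorbed in $u_i$. The MM estimates of Yohai [14] fit the slopes and an intercept by minimizing a bounded loss. They use a residual scale supplied by an S estimate (Rousseeuw and Yohai [11]).

The influence functions of these estimates are in general unbounded, which rules out Fréchet differentiability. As a substitute, Fasano, Maronna, Sued and Yohai [7] introduced *weak differentiability*. For a functional $T$ with influence function $I_{T,G_0}$ and a sequence $G_n$ converging weakly to $G_0$, it requires that
$$R_n(T)=\frac{\|T(G_n)-T(G_0)-\mathrm E_{G_n}I_{T,G_0}\|}{\|\mathrm E_{G_n}I_{T,G_0}\|}\tag{1.2}$$
tend to zero. They proved this almost surely, along the empirical distributions of an ergodic sequence, for the joint functional consisting of the S estimate, the MM estimate and the scale. They also noted that the resulting expansions in probability pass to components.

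Weak differentiability itself need not pass to components, since the denominator of (1.2) decreases when coordinates are dropped. As the S estimate and the scale are only auxiliary, a natural question remains. *Is the MM functional itself, or its vector of slopes, almost surely weakly differentiable?*

Almost sure expansions of M estimates were obtained by Carroll [2] for location with an estimated scale, by He and Shao [8] for general estimating equations, and by Wu [13] for linear models with dependent errors. These results bound the numerator of (1.2). They do not describe it at the rare sample sizes where the denominator is unusually small. Dümbgen, Pauly and Schweizer [4] prove weak differentiability for M functionals of scatter, again for the full solution of the estimating equations.

We show that the answer depends on the dimension. For i.i.d. data, $n\mathrm E_{G_n}I_{T,G_0}$ is a random walk. It is recurrent in dimensions one and two (Chung and Fuchs [3]), and it escapes at a known rate in higher dimensions (Dvoretzky and Erdős [5], Kesten [9]). Combining that rate with a second order expansion gives differentiability in dimension at least three. For the converse, we prove that the second order term is arbitrarily large at infinitely many returns of the walk. Thus a single MM coefficient is not almost surely weakly differentiable, whereas any three coefficients together are. Recurrence produces the same threshold in Brown's [1] theory of admissibility, although we use no connection with it.

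For ergodic errors the threshold is no longer universal. We give an exact test for $q\ge3$ slopes, with no mixing assumption and with only the moment conditions of [7]. The classical escape tests do not apply here. Given the errors, the steps of the walk are not identically distributed, and the boundary is neither monotone nor independent of the walk.

Section 2 defines the estimates and lists the assumptions. Section 3 treats components of general M functionals. Section 4 deals with MM estimates, first for independent observations and then for ergodic errors. The proofs are collected in Section 5.

## 2. Definitions of estimates

We write $G_0$ for the distribution of $z=(x,y)$, $F_0$ for that of $u$, and $G_n$ for the empirical distribution of $z_1,\dots,z_n$. Dots denote derivatives with respect to parameters. The positive constants $c$ and $C$ may change from line to line. In (1.2) we put $0/0=0$ and $a/0=\infty$ for $a>0$.

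**Definition 1** ([7]). A functional $T$, weakly continuous at $G_0$, is *weakly differentiable* at $\{G_n\}$ if $R_n(T)\to0$.

Let $\xi=(\beta',\alpha)'$, $r(z,\xi)=y-g(x,\beta)-\alpha$ and $\delta\in(0,1)$. Given loss functions $\rho_0$ and $\rho_1$, put
$$S^*(G,\xi)=\inf\{\sigma>0:\mathrm E_G\rho_0(r(z,\xi)/\sigma)\le\delta\}.$$
The S functional $T_{\rm S}(G)$ is a minimizer of $S^*(G,\cdot)$ over $B\times R$, and the scale $S(G)$ is the minimum value. The MM functional is
$$T_{\rm MM}(G)=\arg\min_{\xi\in B\times R}\mathrm E_G\rho_1\bigl(r(z,\xi)/S(G)\bigr),$$
and $T_\beta$ denotes its first $q$ coordinates. Minimizers are chosen measurably. The case $q=0$ is the location model.

**Condition 1.** For $j=0,1$, $\rho_j$ is even and twice continuously differentiable, with derivative $\psi_j$. For some $m_j>0$, it increases strictly from $0$ to $1$ on $[0,m_j]$ and equals $1$ on $[m_j,\infty)$, and $\log(1-\rho_j)$ is concave on $(-m_j,m_j)$. Moreover, $\rho_1\le\rho_0$.

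**Condition 2.** The variables $x$ and $u$ are independent. The density of $u$ is positive on $R$ and unimodal, with a unique maximum. For $\beta\ne\beta_0$, $g(x,\beta)-g(x,\beta_0)$ is not a.s. constant. In addition, one of the following holds:

- (a) $B$ is compact and $\beta_0$ is an interior point;
- (b) $B=R^q$, $g(x,\beta)=\beta'x$ and $\sup_{\beta\neq0,\alpha}\mathrm P(\beta'x=\alpha)<1-\delta$.

We use the following facts from parts (i)–(iii) of Theorems 6 and 7 of [7]. Under these conditions, with $g$ continuous in $\beta$, the functional $(T_{\rm S},T_{\rm MM},S)$ is weakly continuous at $G_0$. Its value there is $\theta_0=(\beta_0,\alpha_0,\beta_0,\alpha_1,\sigma_0)$, with $\sigma_0>0$. The corresponding location functional is weakly continuous at $F_0$, with value $(\alpha_0,\alpha_1,\sigma_0)$.

Put $t_j=(u-\alpha_j)/\sigma_0$, so that $\mathrm E\psi_j(t_j)=0$, and let
$$a_j=\mathrm E\psi_j'(t_j),\qquad e_j=\mathrm E\,t_j\psi_j'(t_j),\qquad d_0=\mathrm E\,t_0\psi_0(t_0)>0.$$

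**Condition 3.** The function $g$ is twice continuously differentiable in $\beta$, and the supremum of $\|\dot g\|^2+\|\ddot g\|$ over some neighborhood of $\beta_0$ is integrable. The covariance matrix $A_0$ of $\dot g(x,\beta_0)$ is nonsingular, and $a_0a_1\neq0$.

These are the assumptions of Theorem 6 of [7], together with positivity of the error density. Let $b_0=\mathrm E\dot g(x,\beta_0)$, $X(\beta)=(\dot g(x,\beta)',1)'$, $X=X(\beta_0)$ and $C_0=\mathrm EXX'$. For $\theta=(\xi_{\rm S},\xi_{\rm MM},\sigma)$, the estimating equations of the joint functional are $\mathrm E_G\Psi(z,\theta)=0$, where
$$\Psi(z,\theta)=\begin{bmatrix}\psi_0(r(z,\xi_{\rm S})/\sigma)\,X(\beta_{\rm S})\\ \psi_1(r(z,\xi_{\rm MM})/\sigma)\,X(\beta_{\rm MM})\\ \rho_0(r(z,\xi_{\rm S})/\sigma)-\delta\end{bmatrix}.\tag{2.1}$$
Differentiation gives
$$D_0=\mathrm E\dot\Psi(z,\theta_0)=-\frac1{\sigma_0}\begin{bmatrix}a_0C_0&0&e_0\mathrm EX\\0&a_1C_0&e_1\mathrm EX\\0&0&d_0\end{bmatrix}.\tag{2.2}$$
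The joint influence function is $-D_0^{-1}\Psi(z,\theta_0)$. In particular,
$$I_{T_\beta,G_0}(z)=\frac{\sigma_0}{a_1}\psi_1(t_1)A_0^{-1}\bigl(\dot g(x,\beta_0)-b_0\bigr).\tag{2.3}$$

## 3. Differentiability of components of M functionals

In this section the $z_i$ are i.i.d. and $\Psi$ is a general score function. Let $T$ be an $R^\nu$-valued functional, weakly continuous at $G_0$, and put $\theta_0=T(G_0)$. We assume that $\mathrm E_G\Psi(z,T(G))=0$ for $G=G_0$ and, almost surely, for $G=G_n$ with $n$ large.

**Condition 4.** The function $\Psi(z,\cdot)$ is continuously differentiable near $\theta_0$. Both $\Psi(z,\theta_0)$ and $\dot\Psi(z,\theta_0)$ are square integrable, and $D_0=\mathrm E\dot\Psi(z,\theta_0)$ is nonsingular. For almost every $z$, $\dot\Psi(z,\cdot)$ is differentiable at $\theta_0$. On a fixed neighborhood of $\theta_0$,
$$\|\dot\Psi(z,\theta)-\dot\Psi(z,\theta_0)\|\le\Lambda(z)\|\theta-\theta_0\|,\qquad \mathrm E\Lambda(z)<\infty.$$

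Let $H$ be the bilinear map $\mathrm E\ddot\Psi(z,\theta_0)$, and let $\Omega$ be the linear span of the support of
$$\omega(z)=\bigl(I_{T,G_0}(z),\ \dot\Psi(z,\theta_0)-D_0\bigr),\qquad I_{T,G_0}(z)=-D_0^{-1}\Psi(z,\theta_0).$$
The second order term of $T$ is the quadratic map
$$Q(\ell,\Gamma)=-D_0^{-1}\bigl(\Gamma\ell+\tfrac12H[\ell,\ell]\bigr),\qquad(\ell,\Gamma)\in\Omega.$$

**Definition 2.** Let $L$ be a $k\times\nu$ matrix. The component $LT$ is *curved* if there is $(\ell,\Gamma)\in\Omega$ with $L\ell=0$ and $LQ(\ell,\Gamma)\ne0$.

**Theorem 1.** *Assume Condition 4, and let $LI_{T,G_0}$ have a nonsingular $k\times k$ covariance matrix. Then the following hold almost surely.*

- *(a) If $k\ge3$, then $LT$ is weakly differentiable at $\{G_n\}$, and $R_n(LT)=\mathrm o(n^{-1/2}(\log n)^\gamma)$ for every $\gamma>1/(k-2)$.*
- *(b) If $k\geq 3$ and $LT$ is curved, then $\limsup n^{1/2}(\log n)^{-1/(k-2)}R_n(LT)=\infty$.*
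- *(c) If $k\le2$ and $LT$ is curved, then $\limsup R_n(LT)=\infty$.*

Some nonlinearity is needed in (b) and (c), since the mean has no remainder. The variance, on the other hand, is a curved component of the pair (mean, variance) whenever $z$ has a finite fourth moment and at least three support points.

## 4. MM estimates

Conditions 1–3 are assumed throughout this section.

### 4.1. Independent observations

To cover arbitrary linear functions of the coefficients, we add the following assumption.

**Condition 5.** The functions $\psi_0'$ and $\psi_1'$ are Lipschitz, and $m_1>m_0$. The function $g$ is three times continuously differentiable in $\beta$, and the supremum of $\|\dot g\|^4+\|\ddot g\|^2+\|\partial_\beta^3g\|$ over some neighborhood of $\beta_0$ is integrable.

For linear regression with the usual pair of bisquare functions, this only requires $\mathrm E\|x\|^4<\infty$.

**Theorem 2.** *Let the $z_i$ be i.i.d., assume Condition 5, and let $L$ be any $k\times(q+1)$ matrix of rank $k\ge1$. Then $LT_{\rm MM}$ is a curved component of $(T_{\rm S},T_{\rm MM},S)$ to which Theorem 1 applies. In particular, with probability one, $LT_{\rm MM}$ is weakly differentiable at $\{G_n\}$ if and only if $k\ge3$.*

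Thus the full MM functional is almost surely weakly differentiable exactly when there are at least two slopes. The property fails for location and for simple linear regression, even with normal errors.

### 4.2. Ergodic errors

We now take $q\ge1$, drop Condition 5, and adopt the sampling scheme of Theorem 6(viii) of [7].

**Condition 6.** The sequence $\{u_i\}$ is stationary and ergodic. The $x_i$ are i.i.d. and independent of $\{u_i\}$.

Let $\tilde\eta_n=(\tilde\alpha_n,\tilde\sigma_n)$ consist of the MM location and the S scale of $u_1,\dots,u_n$. Put $\eta_0=(\alpha_1,\sigma_0)$ and
$$\Delta_n=\|\tilde\eta_n-\eta_0\|,\qquad w_i=\psi_1\Bigl(\frac{u_i-\alpha_1}{\sigma_0}\Bigr),\qquad V_n=\sum_{i\le n}w_i^2.$$
Almost surely, $\Delta_n\to0$ and $V_n/n\to\tau=\mathrm E\psi_1^2(t_1)>0$.

For a nonnegative sequence $s=\{s_n\}$ and $k\geq3$, define
$$s^*(t)=\sup\{s_n:|t-V_n|\le s_n^2\},\qquad J_k(s)=\int_1^\infty s^*(t)^{k-2}\,t^{-k/2}\,\mathrm dt,\tag{4.1}$$
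with $\sup\emptyset=0$. This is the Dvoretzky–Erdős integral of an envelope of the points $(V_n,s_n)$. Let $J=J_q(\{\sqrt n\,\Delta_n\})$, which depends only on the errors.

**Theorem 3.** *Assume Condition 6.*

- *(a) For every $q$, $R_n(T_\beta)\to0$ in probability.*
- *(b) If $q\le2$ and $(\sqrt n\,\Delta_n)^{-1}=\mathrm O_p(1)$, then $\limsup R_n(T_\beta)=\infty$ a.s.*
- *(c) If $q\ge3$, then almost surely*
$$\limsup_{n\to\infty}R_n(T_\beta)=\begin{cases}0&\text{if }J<\infty,\\ \infty&\text{if }J=\infty.\end{cases}$$

The assumption in (b) says that location and scale are not estimated faster than at the usual rate. The test takes a simpler form when a rate for $\Delta_n$ is available.

**Corollary 1.** *Assume Condition 6, and let $h_n\downarrow0$ be positive constants.*

- *(a) If $q\ge3$, $\Delta_n=\mathrm O(h_n)$ a.s. and $\sum h_n^{q-2}/n<\infty$, then $R_n(T_\beta)\to0$ a.s.*
- *(b) If $q\ge3$, $h_n/\Delta_n=\mathrm O_p(1)$ and $\sum h_n^{q-2}/n=\infty$, then $\limsup R_n(T_\beta)=\infty$ a.s.*
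- *(c) If the errors are i.i.d., then with probability one $T_\beta$ is weakly differentiable at $\{G_n\}$ if and only if $q\ge3$.*

By (a), three slopes suffice whenever $\Delta_n$ decreases at any polynomial rate. Longer memory changes the threshold.

**Theorem 4.** *Assume Condition 6, with $\{u_i\}$ a centered Gaussian sequence with covariances $\varrho(j)=\mathrm Eu_iu_{i+j}$, $j\geq0$.*

- *(a) If $\varrho(j)=(\log(\mathrm e+j))^{-2\gamma}$ with $\gamma>0$, then with probability one $T_\beta$ is weakly differentiable at $\{G_n\}$ if and only if $q>2+1/\gamma$.*
- *(b) If $\varrho(j)=1/\log\log(\mathrm e^{\mathrm e}+j)$, then $\limsup R_n(T_\beta)=\infty$ a.s. for every $q$.*

Both sequences $\varrho$ are convex and decrease to zero. Hence they are covariances by Pólya's criterion, and the Gaussian sequences are ergodic.

**Remark.** The proof of asymptotic normality in Theorem 6(viii) of [7] linearizes the slopes alone, although the linear terms of the intercepts and the scale need not be $\mathrm O_p(n^{-1/2})$ under Condition 6. Theorem 3(a) justifies this step. Theorem 4 shows that almost sure weak differentiability of the slopes is not available for that purpose in any dimension.

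## 5. Proofs

### 5.1. Auxiliary results on weighted random walks

Let $\zeta_i$ be i.i.d. centered vectors with a nonsingular covariance matrix, and let $v_i$ consist of their first $k$ coordinates. In this subsection the $w_i$ are any bounded constants with $V_n=\sum_{i\le n}w_i^2\sim\tau n$, $\tau>0$. Put
$$W_n=\sum_{i\le n}w_iv_i,\qquad Z_n=\sum_{i\le n}M_{ni}\zeta_i\in R^l,$$
where the $M_{ni}$ are uniformly bounded nonrandom matrices. We assume that
$$\liminf_{n\to\infty}\lambda_{\min}(\Sigma_n)>0,\qquad\text{where }\Sigma_n\text{ is the covariance matrix of }n^{-1/2}(W_n,Z_n).\tag{5.1}$$

The first lemma uses the smoothing method of Esseen [6] and Stone [12]. Taking $K$ large avoids any distinction between lattice and nonlattice laws.

**Lemma 1.** *(a) For $s\ge1$ and $m<n$,*
$$\sup_x\mathrm P(\|W_n-W_m-x\|\le s)\le Cs^k(V_n-V_m)^{-k/2}.$$

*(b) There is $K\geq1$ with the following property. For every open ball $O\subset R^l$ there is $c>0$ such that, whenever $1\le s_n=\mathrm o(\sqrt n)$,*
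$$\liminf_{n\to\infty}\,(\sqrt n/s_n)^k\,\mathrm P\bigl(\|W_n\|\le Ks_n,\ Z_n/\sqrt n\in O\mid\zeta_1,\dots,\zeta_m\bigr)\ge c$$
*for every $m$ and all values of $\zeta_1,\dots,\zeta_m$.*

**Proof.** The characteristic function $\varphi$ of $\zeta_1$ satisfies $|\varphi(t)|\le\exp(-c\|t\|^2)$ on some ball $\|t\|\le\varepsilon_0$. Choose $\varepsilon>0$ with $2\varepsilon\sup|w_i|\le\varepsilon_0$. Take a nonnegative Schwartz function $f(x)=\int\hat f(t)\mathrm e^{\mathrm it'x}\mathrm dt$ on $R^k$, with $f\ge1$ on the unit ball and $\hat f(t)=0$ for $\|t\|>\varepsilon$. The probability in (a) is at most
$$\mathrm Ef\Bigl(\frac{W_n-W_m-x}s\Bigr)\le\|\hat f\|_\infty\int\exp\bigl(-c\|t\|^2(V_n-V_m)/s^2\bigr)\mathrm dt,$$
which proves (a).

For (b), let $\mathrm E_m$ denote the conditional expectation, and let $F$ be either $f(x)$ or $\|x\|^2f(x)$. In both cases $\hat F(t)=0$ for $\|t\|>\varepsilon$. The finite measure
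$$\mu_n^F(A)=(\sqrt n/s_n)^k\,\mathrm E_m\bigl[F(W_n/s_n)\mathbf 1_A(Z_n/\sqrt n)\bigr]$$
has Fourier transform
$$y\mapsto\int\hat F(ts_n/\sqrt n)\,\mathrm E_m\exp\bigl(\mathrm i(t'W_n+y'Z_n)/\sqrt n\bigr)\,\mathrm dt.$$
Fix $y$. On the domain of integration $\|t\|/\sqrt n\le\varepsilon$, so for large $n$ every factor $\varphi$ is evaluated inside the ball of radius $\varepsilon_0$. By (5.1), the integrand is then bounded by $C\exp(-c\|t\|^2)$.

Consider a subsequence on which $\Sigma_n\to\Sigma$, and let $p_\Sigma$ be the $N(0,\Sigma)$ density. Lindeberg's theorem and dominated convergence show that $\mu_n^F$ converges weakly to $(\int F)\,p_\Sigma(0,z)\,\mathrm dz$.

Choose $K\geq1$ such that $f_K(x)=(1-\|x\|^2/K^2)f(x)$ has a positive integral. Since $f_K(x)\le\|f\|_\infty\mathbf 1_{\{\|x\|\le K\}}$, the lower limit in (b) along the subsequence is at least
$$\|f\|_\infty^{-1}\Bigl(\int f_K\Bigr)\int_Op_\Sigma(0,z)\,\mathrm dz.$$
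This is bounded away from zero, because the possible limits $\Sigma$ form a compact set of nonsingular matrices. ∎

Given $s=\{s_n\}$, write $\mathcal I_n=[V_n-s_n^2,V_n+s_n^2]$ and $p_n=(s_n/\sqrt n)^k$. Let $\mathcal B_j=\{n:2^j\le n<2^{j+1}\}$. The next lemma is a Vitali covering argument.

**Lemma 2.** *Let $k\ge3$ and $0\le s_n=\mathrm o(\sqrt n)$. There are sets $\mathcal N_j\subseteq\mathcal B_j$ such that:*

- *(a) each $n\in\mathcal B_j$ can be assigned to some $h\in\mathcal N_j$ with $s_n\le s_h$ and $|V_n-V_h|\le2s_h^2$;*
- *(b) for every large $j$, the intervals $\mathcal I_h$, $h\in\mathcal N_j\cup\mathcal N_{j+2}\cup\cdots$, are disjoint;*
- *(c) $J_k(s)<\infty$ if and only if $\sum_j\sum_{h\in\mathcal N_j}p_h<\infty$.*

**Proof.** Select $h\in\mathcal B_j$ with the largest $s_h$. Assign to it, and remove, all $n\in\mathcal B_j$ for which $\mathcal I_n$ meets $\mathcal I_h$. Repeat until $\mathcal B_j$ is exhausted. This gives (a), and the selected intervals of one block are disjoint.

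If $n$ is assigned to $h$, then $\mathcal I_n$ lies in $\mathcal I_h^+=[V_h-3s_h^2,V_h+3s_h^2]$. For large $h$ we have $\mathcal I_h^+\subset[0.9\tau h,1.1\tau h]$, which gives (b). Summing over the selected indices, we obtain for large $t$
$$\tfrac12\sum_hs_h^{k-2}\mathbf 1_{\mathcal I_h}(t)\le s^*(t)^{k-2}\le\sum_hs_h^{k-2}\mathbf 1_{\mathcal I_h^+}(t).$$
As $s^*$ is locally bounded, integration against $t^{-k/2}$ yields (c). ∎

**Lemma 3.** *Let $\mathcal N$ be a set of positive integers, and assume one of the following.*

- *(i) $k\le2$, $s_n=1$, $\inf_{n\in\mathcal N}|w_n|>0$, and*
$$\limsup_{N\to\infty}\ \sum_{n\in\mathcal N,\,n\le N}n^{-k/2}\Big/\sum_{n\le N}n^{-k/2}>0.$$
- *(ii) $k\ge3$, $s_n\ge1$ on $\mathcal N$, $s_n=0$ elsewhere, $s_n=\mathrm o(\sqrt n)$, and $J_k(s)=\infty$.*

*Then, for every open ball $O$, the events $A_n=\{\|W_n\|\le Ks_n,\ Z_n/\sqrt n\in O\}$ occur for infinitely many $n\in\mathcal N$ almost surely.*

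**Proof.** We use the second moment method, as in Kochen and Stone [10]. In case (ii), Lemma 2 lets us shrink $\mathcal N$ so that the $\mathcal I_n$, $n\in\mathcal N$, are disjoint and $\sum_{\mathcal N}p_n=\infty$.

Let $\mathrm P_m$ denote probability given $\zeta_1,\dots,\zeta_m$. By Lemma 1, if $n_0$ is large enough and $n_0\le i<n$ belong to $\mathcal N$, then
$$cp_i\le\mathrm P_m(A_i)\le Cp_i,\qquad\mathrm P_m(A_i\cap A_n)\le Cp_i\,s_n^k(V_n-V_i)^{-k/2}.\tag{5.2}$$
Only $n_0$, and not the constants, depends on the conditioning. Let $Y_N=\sum\mathbf 1_{A_n}$ and $\Pi_N=\sum p_n$, both sums running over $\mathcal N\cap[n_0,N]$. Then $\Pi_N\to\infty$. We claim that
$$\mathrm E_mY_N^2\le C\Pi_N^2\quad\text{for infinitely many }N.\tag{5.3}$$

In case (i), if $n$ is the $h$th element of $\mathcal N$ after $i$, then $V_n-V_i\ge ch$. Hence $\mathrm E_mY_N^2\le C\Pi_N\sum_{h\le N}h^{-k/2}$, and (5.3) follows from the hypothesis.

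In case (ii), pairs with $n\ge2i$ have $V_n-V_i\ge cn$, so they contribute at most $C\Pi_N^2$. For a pair with $i<n<2i$, call $a$ the index with the larger radius and $b$ the other one. The bound (5.2) is then at most $Cp_as_b^k|V_b-V_a|^{-k/2}$.

For $t\in\mathcal I_b$, disjointness gives $s_a^2<|t-V_a|\le2|V_b-V_a|$. Therefore
$$\sum_{b\ne a:\ s_b\le s_a}\frac{s_b^k}{|V_b-V_a|^{k/2}}\le Cs_a^{k-2}\int_{|t-V_a|>s_a^2}\frac{\mathrm dt}{|t-V_a|^{k/2}}\le C.$$
These pairs contribute at most $C\Pi_N$, which proves (5.3).

The Cauchy–Schwarz inequality now gives $\mathrm P_m(\bigcup_{n\in\mathcal N,n\ge n_0}A_n)\ge c$ for all large $n_0$. So the conditional probability of infinitely many occurrences is at least $c$, for every $m$. Lévy's zero–one law completes the proof. ∎

### 5.2. Proof of Theorem 1

Put $h_n=T(G_n)-\theta_0$ and $\omega_n=\mathrm E_{G_n}\omega(z)=(\ell_n,\Gamma_n)$. Both tend to zero a.s. By Condition 4, the quantity
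$$\sup_{0<\|h\|\le\varepsilon}\|h\|^{-2}\bigl\|\Psi(z,\theta_0+h)-\Psi(z,\theta_0)-\dot\Psi(z,\theta_0)h-\tfrac12\ddot\Psi(z,\theta_0)[h,h]\bigr\|$$
is at most $C\Lambda(z)$ and decreases to zero with $\varepsilon$. Dominated convergence and the strong law turn the estimating equation into
$$0=-D_0\ell_n+(D_0+\Gamma_n)h_n+\tfrac12H[h_n,h_n]+\mathrm o(\|h_n\|^2)\quad\text{a.s.}$$
This gives first $h_n=\mathrm O(\|\ell_n\|)$, then $h_n-\ell_n=\mathrm O(\|\omega_n\|^2)$, and finally
$$h_n-\ell_n=Q(\omega_n)+\mathrm o(\|\omega_n\|^2)\quad\text{a.s.}\tag{5.4}$$

(a) Kesten [9] proved that a genuinely $k$-dimensional random walk $W_n$, $k\ge3$, satisfies $\|W_n\|/s(n)\to\infty$ a.s. whenever $t^{-1/2}s(t)\downarrow0$ and $\int^\infty s(t)^{k-2}t^{-k/2}\mathrm dt<\infty$. Take $1/(k-2)<\gamma'<\gamma$. Then $n\|L\ell_n\|\ge\sqrt n(\log n)^{-\gamma'}$ eventually. By (5.4) and the law of the iterated logarithm, $n\|h_n-\ell_n\|=\mathrm O(\log\log n)$. Part (a) follows.

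(b) and (c). Choose linear coordinates $(v,v^\circ)$ on $\Omega$ with $v=L\ell$, and let $\zeta_i$ be the coordinate vector of $\omega(z_i)$. It is centered and has a nonsingular covariance matrix. Take $w_i=1$ and $(W_n,Z_n)=\sum_{i\le n}\zeta_i$, so that $W_n=nL\ell_n$ and (5.1) holds.

Fix $\lambda>0$. Since $LT$ is curved and $Q$ is homogeneous, there is an open ball $O$ on which $\|LQ(0,v^\circ)\|>2\lambda$.

If $k\le2$, take $s_n=1$. If $k\ge3$, take $s_n=\sqrt n(\log n)^{-1/(k-2)}$ for large $n$, so that $J_k(s)=\infty$. By Lemma 3, almost surely $\|W_n\|\le Ks_n$ and $Z_n/\sqrt n\in O$ for infinitely many $n$.

Along these indices $\sqrt n\,\omega_n$ is bounded and its first $k$ coordinates tend to zero. Hence (5.4) gives $n\|L(h_n-\ell_n)\|\ge\lambda$ for all large such $n$, and so $s_nR_n(LT)\ge\lambda/K$. Now let $\lambda\to\infty$ through the integers. ∎

### 5.3. Proof of Theorem 2

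We first check Condition 4 for (2.1). The entries of $\dot\Psi$ are sums of terms of the form $\sigma^{-1}F(r/\sigma)$ times at most two coordinates of $X(\beta)$, or $\psi_j(r/\sigma)$ times an entry of $\ddot g$. Here $F(t)$ is one of $\psi_j(t)$, $t\psi_j(t)$, $\psi_j'(t)$, $t\psi_j'(t)$.

These functions are Lipschitz with compact support, so Condition 5 supplies the required moments and the bound $\Lambda$. They are differentiable almost everywhere and $u$ has a density. Hence $\dot\Psi(z,\cdot)$ is a.s. differentiable at $\theta_0$.

The coordinates of $(\psi_1(t_1)X,\ \rho_0(t_0)-\delta)$ are linearly independent in $L^2$. Indeed, only the last is nonzero for large $|u|$, and $C_0$ is nonsingular. By (2.2), the influence function of $(T_{\rm MM},S)$ is an invertible linear transform of this vector. Thus $LI_{T_{\rm MM},G_0}$ has a nonsingular covariance matrix. Moreover, there is $(\ell,\Gamma)\in\Omega$ such that the MM block of $\ell$ is zero and its scale coordinate is one.

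Suppose that $LT_{\rm MM}$ is not curved, and let $\kappa'$ be a row of $L$. For $(0,\Gamma^\circ)\in\Omega$, comparison of $Q(\ell,\Gamma+\Gamma^\circ)$ with $Q(\ell,\Gamma)$ gives $\kappa'[D_0^{-1}\Gamma^\circ\ell]_{\rm MM}=0$. Consequently the linear form $(\ell^\circ,\Gamma^\circ)\mapsto\kappa'[D_0^{-1}\Gamma^\circ\ell]_{\rm MM}$ on $\Omega$ depends only on $\ell^\circ$. Evaluating it at $\omega(z)$, we find a vector $\mu=(\mu_1,\mu_2,\mu_3)$ with
$$\kappa'[D_0^{-1}\dot\Psi(z,\theta_0)\ell]_{\rm MM}=\mu'\Psi(z,\theta_0)\quad\text{a.s.}$$
On $\{|t_0|>m_0\}$ the first and third row blocks of $\dot\Psi$ vanish, and this identity reads
$$a_1^{-1}\,t_1\psi_1'(t_1)\,\kappa'C_0^{-1}X=\psi_1(t_1)\,\mu_2'X+\mu_3(1-\delta).$$

By Fubini's theorem, we may fix $x$ with $\kappa'C_0^{-1}X\ne0$ such that this holds for almost every $u$ with $|t_0|>m_0$. By continuity and positivity of the density, it holds for all such $u$. Taking $|u|$ large gives $\mu_3=0$. Therefore $t\psi_1'(t)$ is a constant multiple of $\psi_1(t)$ outside a closed interval of length $2m_0$.

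Since $m_1>m_0$, that interval omits one of the points $\pm m_1$. Near this point $\psi_1$ solves a regular homogeneous linear differential equation, and it vanishes at the point. So it vanishes on a neighborhood of it. This contradicts the strict monotonicity of $\rho_1$ on $[0,m_1]$. ∎

### 5.4. Proof of Theorem 3

Let $v_i=\dot g(x_i,\beta_0)-b_0$. For $\eta=(\alpha,\sigma)$ in the disc $\mathcal D$ with center $\eta_0$ and radius $\sigma_0/2$, put
$$w_i(\eta)=\psi_1\Bigl(\frac{u_i-\alpha}\sigma\Bigr),\qquad W_n(\eta)=\sum_{i\le n}w_i(\eta)v_i.$$
The functions $w_i(\cdot)$ and their gradients are uniformly bounded and equicontinuous on $\mathcal D$. Write $W_n=W_n(\eta_0)$ and $U_n=W_n(\tilde\eta_n)-W_n$.

For $N=2^{j+1}$, let $\bar v_i$ be $v_i\mathbf 1_{\{\|v_i\|\le\sqrt N\}}$ minus its mean. For $n\in\mathcal B_j$, define $\bar W_n(\eta)$ and $\bar U_n$ by using $\bar v_i$ in place of $v_i$. For $A\subseteq\{1,\dots,N\}$ and $0<\Delta\le\sigma_0/2$, put
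$$Y(A,\Delta)=\max_{n\le N}\ \sup_{\|\eta-\eta_0\|\le\Delta}\Bigl\|\sum_{i\in A,\,i\le n}(w_i(\eta)-w_i)\bar v_i\Bigr\|.$$

**Lemma 4.** *Fix the errors, and let $p=\max(q,8)$.*

- *(a) $\mathrm EY(A,\Delta)^p\le C(\Delta\sqrt N)^p$.*
- *(b) Almost surely, for large $n$, both the supremum norm and the Lipschitz constant of $W_n(\cdot)-\bar W_n(\cdot)$ on $\mathcal D$ are at most $C\sqrt n$.*
- *(c) Almost surely, for large $n$ and all $\eta,\eta^\circ\in\mathcal D$,*
$$\|W_n(\eta)\|\le C\sqrt n\log n,\qquad\|W_n(\eta)-W_n(\eta^\circ)\|\le C\sqrt n\,(\log n)\,\|\eta-\eta^\circ\|^{3/4}.$$

**Proof.** We have $\mathrm E\|\bar v_i\|^p\le CN^{p/2-1}$. For uniformly bounded constants $c_i$, the inequalities of Doob and Rosenthal therefore give
$$\mathrm E\max_{n\le N}\Bigl\|\sum_{i\le n}c_i\bar v_i\Bigr\|^p\le CN^{p/2}.\tag{5.5}$$
Morrey's inequality states that a continuously differentiable function $F$ on a plane disc satisfies
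$$\|F(\eta)-F(\eta^\circ)\|^p\le C\|\eta-\eta^\circ\|^{p-2}\int\|\dot F\|^p,$$
where the integral is over the disc and $C$ does not depend on its radius. Apply it on the disc of radius $\Delta$, and use (5.5) for the gradient at each point. This proves (a).

Since $\mathrm E\|v_1\|^2<\infty$, the Borel–Cantelli lemma gives $\max_{i\le N}\|v_i\|\le\sqrt N$ for all large $j$. In that case $v_i-\bar v_i$, $i\le N$, is a constant vector of norm at most $\mathrm E\|v_1\|^2/\sqrt N$. This proves (b).

The argument for (a) also bounds by $CN^{p/2}$ the $p$th moment of the largest Hölder norm of order $1-2/p$ among the $\bar W_n(\cdot)$, $n\in\mathcal B_j$. By Markov's inequality and Borel–Cantelli, this norm is eventually at most $j\sqrt N$. Together with (b), this proves (c). ∎

**Lemma 5.** *Let $\hat\beta_n=T_\beta(G_n)$ and $M=(\sigma_0/a_1)A_0^{-1}$. Almost surely,*
$$n(\hat\beta_n-\beta_0)=M(W_n+U_n)+\mathrm o(1+\|W_n\|+\|U_n\|).\tag{5.6}$$

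**Proof.** The sequence $\{z_i\}$ is ergodic, so all the estimates are strongly consistent. We repeatedly use a consequence of the ergodic theorem. If $F(z,\theta)$ is continuous in $\theta$ and has an integrable envelope near $\theta_0$, then a.s. $\mathrm E_{G_n}F(z,\theta)\to\mathrm EF(z,\theta_0)$ as $n\to\infty$ and $\theta\to\theta_0$.

Let $\hat\eta_n=(\hat\alpha_n,\hat\sigma_n)$ consist of the MM intercept and $S(G_n)$. By (2.1), $\hat\beta_n$ is a zero of
$$\beta\mapsto\mathrm E_{G_n}\psi_1\Bigl(\frac{y-g(x,\beta)-\hat\alpha_n}{\hat\sigma_n}\Bigr)\bigl(\dot g(x,\beta)-b_0\bigr).$$
This map equals $W_n(\hat\eta_n)/n$ at $\beta_0$. Its derivative tends to $-M^{-1}$ uniformly on the segment from $\beta_0$ to $\hat\beta_n$. Hence
$$n(\hat\beta_n-\beta_0)=(M+\mathrm o(1))\,W_n(\hat\eta_n).\tag{5.7}$$
The same argument and Lemma 4(c) apply with $(\psi_0,\alpha_0)$ in place of $(\psi_1,\alpha_1)$. They show that the S estimate $(\hat\beta_{\rm S},\hat\alpha_{\rm S})$ satisfies $\|\hat\beta_{\rm S}-\beta_0\|^2=\mathrm O(\varepsilon_n)$, where $\varepsilon_n=(\log n)^2/n$.

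We next compare $\hat\sigma_n$ with $\tilde\sigma_n$. By definition, $\hat\sigma_n\le\tilde\sigma_n$. The function $\phi_n(\beta,\alpha,\sigma)=\mathrm E_{G_n}\rho_0(r(z,\xi)/\sigma)$ equals $\delta$ at $(\hat\beta_{\rm S},\hat\alpha_{\rm S},\hat\sigma_n)$, and its gradient in $\beta$ vanishes there. Taylor's formula gives
$$\phi_n(\beta_0,\hat\alpha_{\rm S},\hat\sigma_n)=\delta+\mathrm O(\varepsilon_n).$$
Near this point $\partial\phi_n/\partial\sigma$ approaches $-d_0/\sigma_0<0$. So increasing $\sigma$ by $\mathrm O(\varepsilon_n)$ makes $\phi_n$ at most $\delta$, and therefore $\tilde\sigma_n-\hat\sigma_n=\mathrm O(\varepsilon_n)$.

The function $\mathrm E_{G_n}\psi_1(r(z,\xi)/\sigma)$ vanishes at both $(\hat\beta_n,\hat\eta_n)$ and $(\beta_0,\tilde\eta_n)$. Between these points its gradient is bounded and its derivative in $\alpha$ tends to $-a_1/\sigma_0\neq0$. The mean value theorem gives
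$$\|\hat\eta_n-\tilde\eta_n\|=\mathrm O(\|\hat\beta_n-\beta_0\|+\varepsilon_n).$$
By Lemma 4(c),
$$\|W_n(\hat\eta_n)-W_n(\tilde\eta_n)\|=\mathrm O\Bigl(\frac{\log n}{n^{1/4}}\bigl(n\|\hat\beta_n-\beta_0\|+(\log n)^2\bigr)^{3/4}\Bigr)=\mathrm o\bigl(1+n\|\hat\beta_n-\beta_0\|\bigr).$$
Substitution in (5.7) yields (5.6). ∎

**Lemma 6.** *Let $\pi_n>0$ be nonincreasing with $\sum\pi_n=\infty$, and put*
$$d_N(\mathcal N)=\sum_{n\in\mathcal N,\,n\le N}\pi_n\Big/\sum_{n\le N}\pi_n.$$
*Let $h_n$ be positive constants with $h_n/\Delta_n=\mathrm O_p(1)$. Then almost surely there is $\varepsilon>0$ such that $\mathcal N=\{n:\Delta_n\ge\varepsilon h_n,\ |w_n|\ge\varepsilon\}$ satisfies $\limsup_Nd_N(\mathcal N)>0$.*

**Proof.** Choose $\varepsilon_0>0$ with $p_0=\mathrm P(|w_1|\ge\varepsilon_0)>0$. The ergodic theorem and summation by parts give $d_N\{n:|w_n|\ge\varepsilon_0\}\to p_0$ a.s.

Let $\chi(\varepsilon)=\liminf_Nd_N\{n:\Delta_n<\varepsilon h_n\}$. By Fatou's lemma, $\mathrm E\chi(\varepsilon)\le\limsup_n\mathrm P(\Delta_n<\varepsilon h_n)$, which tends to zero with $\varepsilon$. Since $\chi$ is monotone, $\chi(\varepsilon)\to0$ a.s. Any $\varepsilon\le\varepsilon_0$ with $\chi(\varepsilon)<p_0$ has the required property. ∎

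**Proof of Theorem 3.** We condition on the errors, discarding a null set of paths. By (2.3), $n\mathrm E_{G_n}I_{T_\beta,G_0}=MW_n$. Hence Lemma 5 has two consequences.

- (A) If $(1+\|U_n\|)/\|W_n\|\to0$, a.s. or in probability, then $R_n(T_\beta)\to0$ in the same sense.
- (B) Suppose that for every $\lambda$ there are infinitely many $n$ with $s_n\ge1$, $\|W_n\|\le Ks_n$ and $\|U_n\|\ge\lambda s_n$. Then $\limsup R_n(T_\beta)=\infty$.

To apply Section 5.1, take $k=q$ and $\zeta_i=v_i$, and write
$$U_n=\Delta_nZ_n,\qquad Z_n=\sum_{i\le n}c_{ni}v_i,\qquad c_{ni}=\frac{w_i(\tilde\eta_n)-w_i}{\Delta_n}.$$
If $\Delta_n=0$, put $c_{ni}=\partial w_i(\eta_0)/\partial\alpha$. Uniformly in $i$, $c_{ni}$ differs by $\mathrm o(1)$ from the derivative of $w_i(\cdot)$ at $\eta_0$ in a unit direction that depends only on $n$. By the ergodic theorem, (5.1) therefore holds if $\psi_1(t_1)$, $\psi_1'(t_1)$ and $t_1\psi_1'(t_1)$ are linearly independent in $L^2$.

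Suppose that $c_1\psi_1(t)+(c_2+c_3t)\psi_1'(t)=0$ on $R$. If $(c_2,c_3)\neq0$, this is a regular linear equation on every half-line that avoids the zero of $c_2+c_3t$. Since $\psi_1$ has compact support, it would vanish identically. So $c_2=c_3=0$, and then $c_1=0$. As the density of $u$ is positive, (5.1) follows.

*Part (a).* We have $\mathrm E\|U_n\|^2\le Cn\Delta_n^2=\mathrm o(n)$, while $\sqrt n/\|W_n\|=\mathrm O_p(1)$ by Lemma 1(a). Apply (A).

*Part (b).* Take $\varepsilon$ and $\mathcal N$ from Lemma 6, with $h_n=n^{-1/2}$ and $\pi_n=n^{-q/2}$. Apply Lemma 3(i) with a ball $O\subset\{\|z\|>\lambda/\varepsilon\}$. It gives infinitely many $n$ with $\|W_n\|\le K$ and $\|U_n\|\ge\lambda$. Apply (B).

*Part (c) when $J=\infty$.* Let $s_n=\sqrt n\Delta_n$ when this number is at least one, and $s_n=0$ otherwise. Radii below one contribute at most $\int_1^\infty t^{-q/2}\mathrm dt<\infty$ to $J$, so $J_q(s)=\infty$. Lemma 3(ii), with $O\subset\{\|z\|>\lambda\}$, verifies the hypothesis of (B).

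*Part (c) when $J<\infty$.* Let $s_n=\max(1,\sqrt n\Delta_n)$, so that $J_q(s)<\infty$, and take the sets $\mathcal N_j$ of Lemma 2. Fix $\lambda\geq1$, a large $j$ and $h\in\mathcal N_j$. Let $\mathcal F_h$ be the set of indices assigned to $h$, and let $n^*$ be its largest element. We shall bound the probability of
$$E_h=\{\|W_n\|\le\lambda(s_h+\|\bar U_n\|)\text{ for some }n\in\mathcal F_h\}.$$

Every $n\in\mathcal F_h$ has $\Delta_n\le\Delta:=2^{-j/2}s_h$. Hence $\|\bar U_n\|\le Y_1+Y_2$, where
$$Y_1=Y(\{1,\dots,2^{j-1}\},\Delta),\qquad Y_2=Y(\{2^{j-1}+1,\dots,2^{j+1}\},\Delta).$$
Also $V_{n^*}-V_n\le4s_h^2$. By Chebyshev's inequality, $\|W_{n^*}-W_n\|\le Cs_h$ with probability at least $1/2$, independently of $v_1,\dots,v_n$. Decomposing $E_h$ according to the first index at which its inequality holds, we obtain
$$\mathrm P(E_h)\le2\sum_{a=1}^2\mathrm P\bigl(\|W_{n^*}\|\le(C+\lambda)s_h+2\lambda Y_a\bigr).$$

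For $a=1$, condition on $v_i$, $i\le2^{j-1}$, and apply Lemma 1(a) to $W_{n^*}-W_{2^{j-1}}$. For $a=2$, condition on $v_i$, $i>2^{j-1}$, and apply it to $W_{2^{j-1}}$. In both cases the corresponding increment of $V$ is at least $c2^j$. By Lemma 4(a),
$$\mathrm P(E_h)\le C_\lambda2^{-jq/2}\sum_{a=1}^2\mathrm E(s_h+Y_a)^q\le C_\lambda(s_h/\sqrt h)^q.$$

These bounds are summable by Lemma 2(c), so almost surely only finitely many $E_h$ occur. By Lemma 4(b), $\|U_n-\bar U_n\|\le Cs_h$ for large $n\in\mathcal F_h$. Thus, for all large $n$,
$$\|W_n\|>\lambda(s_h+\|\bar U_n\|)\ge c\lambda(1+\|U_n\|),$$
where $c$ does not depend on $\lambda$. Let $\lambda\to\infty$ through the integers and apply (A). ∎

### 5.5. Proofs of Corollary 1 and Theorem 4

Let $\tilde\theta_n$ be the vector of the S location, the MM location and the scale of $u_1,\dots,u_n$. Its influence function is bounded and Lipschitz. Let $\bar I_n$ be the average of this function over $u_1,\dots,u_n$. Theorem 7(v) of [7] gives, for ergodic errors,
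$$\tilde\theta_n-(\alpha_0,\alpha_1,\sigma_0)=\bar I_n+\mathrm o(\|\bar I_n\|)\quad\text{a.s.}\tag{5.8}$$

#### 5.5.1. Proof of Corollary 1

(a) For large $t$, the inequality $|t-V_n|\le n\Delta_n^2$ implies $t/(2\tau)\le n\le2t/\tau$. The envelope in (4.1) is therefore $\mathrm O(\sqrt t\,h_{\lfloor t/(2\tau)\rfloor})$, and $J<\infty$.

(b) If $\sqrt n\Delta_n\ge\sup|\psi_1|$, the envelope is at least $\sqrt n\Delta_n$ on $[V_{n-1},V_n]$. For the remaining $n$ we have $\Delta_n^{q-2}/n\le Cn^{-q/2}$. Hence $J<\infty$ implies $\sum w_n^2\Delta_n^{q-2}/n<\infty$. By Lemma 6 with $\pi_n=h_n^{q-2}/n$, this series diverges a.s.

(c) By (5.8) and the law of the iterated logarithm, $\Delta_n=\mathrm O(n^{-1/3})$ a.s., so (a) applies when $q\ge3$. The influence function of the scale is $(\sigma_0/d_0)(\rho_0(t_0)-\delta)$, which has positive variance. Thus $\sqrt n(\tilde\sigma_n-\sigma_0)$ has a nondegenerate normal limit, and Theorem 3(b) applies when $q\le2$. ∎

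#### 5.5.2. Proof of Theorem 4

In both cases $\varrho$ is slowly varying. Hence $\sum_{j<n}\varrho(j)^a\sim n\varrho(n)^a$ for $a=1,2$, and the sample mean $\bar u_n$ has variance asymptotic to $\varrho(n)$. Recall that if a centered function $F$ has Hermite rank at least $a$, then $|\mathrm EF(u_i)F(u_{i+j})|\le\varrho(j)^a\,\mathrm EF(u)^2$. In particular, $\mathrm E\|\bar I_n\|^2=\mathrm O(\varrho(n))$.

By symmetry, $\alpha_1=e_1=0$. The influence function of the MM location is then $(\sigma_0/a_1)\psi_1(u/\sigma_0)$. Integration by parts shows that its covariance with $u$ is one, so its difference from $u$ has Hermite rank at least two. By (5.8),
$$\tilde\alpha_n=\bar u_n+\mathrm o_p\bigl(\varrho(n)^{1/2}\bigr).$$
It follows that $\varrho(n)^{1/2}/\Delta_n=\mathrm O_p(1)$. Theorem 3(b) now gives $\limsup R_n(T_\beta)=\infty$ a.s. for $q\le2$. Corollary 1(b) gives the same conclusion for $q\ge3$ whenever $\sum\varrho(n)^{(q-2)/2}/n=\infty$. This proves (b) and the "only if" part of (a).

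Finally, in case (a) let $\gamma(q-2)>1$, and choose $\gamma'<\gamma$ with $\gamma'(q-2)>1$. The largest eigenvalue of the covariance matrix of $(u_1,\dots,u_n)$ is $\mathrm O(n\varrho(n))$. Each coordinate of $\bar I_n$ is therefore a centered function of a standard normal vector, with Lipschitz constant $\mathrm O(\varrho(n)^{1/2})$. The Gaussian concentration inequality yields
$$\mathrm P(\|\bar I_n\|>j^{-\gamma'})\le C\exp\bigl(-cj^{2(\gamma-\gamma')}\bigr),\qquad n\in\mathcal B_j.$$

Apply this bound on a grid in $\mathcal B_j$ with spacing $\lceil2^jj^{-\gamma}\rceil$, which has $\mathrm O(j^\gamma)$ points. Between grid points, use $\|\bar I_n-\bar I_m\|\le C2^{-j}|n-m|$. The Borel–Cantelli lemma and (5.8) give $\Delta_n=\mathrm O((\log n)^{-\gamma'})$ a.s., and Corollary 1(a) completes the proof. ∎
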